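# How many preferential dependences can a set of examples force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of edges needed to fit $m$ pairwise comparisons over $n$ binary attributes by an acyclic CP-net with complete tables, in the worst case over the sets of comparisons that some such CP-net fits. We consider the three forms of compatibility of Lang and Mengin. For weak and for strong consistency the answer is $\Theta(\min(m,n)^2)$, and $3n-3$ examples can force a complete acyclic graph. For implication it is $\Theta(\min(n^2,\ n+m\log m))$. More precisely, it is $n+m\log_2\min(m,n)$ up to lower-order terms when $2\le m\le n^2/(5\log_2 n)$. The lower bound for implication is attained by examples that come from an additive utility function, for which consistency requires no edge at all.

## 1 Introduction

A system that learns the preferences of a user usually does not know beforehand which attributes interact. If it represents preferences by a CP-net [1], it has to find a dependence graph as well as conditional preference tables, and it will favour a sparse graph. How sparse the graph can be depends on what is meant by fitting the data. Athienitou and Dimopoulos [2] ask that the CP-net *imply* the observed comparisons. Lang and Mengin [3] argue that it should only be *consistent* with them, in a weak or a strong sense. One of their arguments is that implication creates spurious dependences: their Example 4 needs one edge for implication and none for consistency. It is the case $n=2$ of the following example.

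*Example 1.* A hotel room may have one major defect and $n-1$ minor ones. A guest prefers a perfect room to the room that has just the minor defects, and she prefers the latter to the room that has just the major defect. This is consistent with the edgeless CP-net in which every defect is unwelcome.

A CP-net that implies both comparisons must treat the removal of each minor defect as an improvement in one context, and its addition as an improvement in another. It therefore has at least $n-1$ edges. This number suffices: let the major defect be unwelcome, and let each minor defect be welcome exactly when the major one is present.

How far can this argument be pushed? Two examples cost $n-1$ edges, so one might expect $m$ examples to cost about $mn$. The question also matters for the procedure suggested at the end of [3], which tries graphs with more and more edges until one fits: we would like to know how far this search may have to go.

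We answer both questions for acyclic CP-nets with complete tables over binary attributes. Put $\mu=\min(m,n)$; logarithms are to base 2.

- If $m$ examples are weakly (or strongly) consistent with some such CP-net, then $O(\mu^2)$ edges suffice, and $\Omega(\mu^2)$ may be needed. Strong consistency may need that many edges when weak consistency needs none.
- If $m$ examples are implied by some such CP-net, then $n+m\log\mu+O(m\log\log 4\mu)$ edges suffice. For $2\le m\le n^2/(5\log n)$ this is exact up to the error term, even for examples that are strongly consistent with an edgeless CP-net.

Thus each of the two gaps between successive forms of compatibility can be, asymptotically, as large as the stronger form allows.

Work since [3] has mostly concerned other quantities. The complexity of the edgeless case is studied in [4]. Dimopoulos, Michael and Athienitou [5] prove that learning acyclic CP-nets of bounded in-degree is intractable, and give an algorithm for a restricted class of comparisons. Query complexity, VC dimension and teaching dimension are studied in [6, 7, 8]. These results count the examples needed to learn a CP-net from a given class, whereas we bound the CP-net needed to fit given examples. When every example compares outcomes that differ on one attribute, the argument of Bondy's theorem [9] shows that $m-1$ edges suffice. We know of no earlier nontrivial bound in terms of $m$ for arbitrary comparisons.

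Our upper bounds borrow two ideas from satisfiability: linear autarkies [10], and the use of Hall's theorem to compare numbers of clauses and variables [11].

Section 2 gives the definitions. Section 3 treats the two forms of consistency, which are the simpler case. Section 4 treats implication, and ends with a consequence for the complexity of learning when the graph is unknown.

## 2 The learning problem

### 2.1 Outcomes and CP-nets

We have $n$ binary attributes $X_1,\dots,X_n$. An *outcome* is a string in $\{0,1\}^n$. When convenient, we identify it with the set of attributes to which it gives the value 1.

A *CP-net* $\mathcal N$ consists of a directed graph on the attributes and, for each attribute $X$, a table $f_X:\{0,1\}^n\to\{0,1\}$ that depends only on the parents of $X$ and gives the preferred value of $X$. We write $f_i$ for $f_{X_i}$. **All CP-nets in this paper are acyclic.**

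An *improving flip* changes one attribute to its preferred value. We write $y\leadsto x$ if a possibly empty sequence of improving flips leads from $y$ to $x$, and $x\succ_{\mathcal N}y$ if moreover $x\ne y$. The relation $\succ_{\mathcal N}$ is a strict partial order [1]. Its linear extensions are the *completions* of $\mathcal N$.

Suppose that the attributes are numbered in a topological order. We write $x^{\le i}$ for the prefix of $x$ of length $i$, and we regard $f_i$ as a function on strings of length $i-1$, called *contexts*. The first $i$ attributes form a CP-net, so we may speak of improving sequences of strings of length $i$. A *rule* $u\mapsto b$ is the requirement $f_{|u|+1}(u)=b$. It *licenses* the flip of $X_{|u|+1}$ to $b$ in the context $u$.

**Lemma 1.** *Let the attributes be numbered in a topological order.*

*(a) An improving sequence remains improving if we truncate its strings to a common length and delete repetitions, or if we append the same suffix to all of them.*

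*(b) If the two ends of an improving sequence agree on the first $i-1$ attributes, then none of these is flipped. If in addition they differ on $X_i$, then the value of $f_i$ on their common prefix is the final value of $X_i$.*

*(c) Let $\Pi$ be an improving sequence from $u$ to $v$, where $|u|=|v|=i-1$, and let $a,b\in\{0,1\}$. If $f_i$ changes value at least once along $\Pi$, then we can insert flips of $X_i$ into $\Pi$ to obtain an improving sequence from $ua$ to $vb$. If $f_i$ changes value at least twice, we can do so with at least one flip of $X_i$.*

*Proof:* Part (a) holds because no table depends on a later attribute. For (b), the earliest flipped attribute has constant parents, so it is flipped exactly once, to its preferred value. For (c), if $a\neq b$ we insert one flip at a string where $f_i=b$. If $a=b$ we may insert none. If $a=b$ and $f_i$ changes twice, then $f_i$ takes the value $1-a$ and later the value $a$, so we may insert two flips instead. ■

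We also use the following form of Bondy's argument [9].

**Observation 1** *Take $k\ge1$ binary strings, none of which is a prefix of another. At most $k-1$ positions occur as the first position where two of them differ.*

Indeed, the tree of their prefixes has $k$ leaves, and hence $k-1$ nodes with two children.

### 2.2 Three measures of the structure forced by a set of examples

An *example* is a pair of distinct outcomes, written $x\succ y$. The following notions are those of [3].

**Definition 1** *A set of examples $\mathcal E$ is*

- *implied by $\mathcal N$ if $y\leadsto x$ for every example $x\succ y$;*
- *strongly consistent with $\mathcal N$ if some completion of $\mathcal N$ contains $\mathcal E$, that is, if $\succ_{\mathcal N}\cup\,\mathcal E$ has no cycle;*
- *weakly consistent with $\mathcal N$ if each example lies in some completion, that is, if $x\leadsto y$ holds for no example $x\succ y$.*

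**Definition 2** *We denote by $\mathrm{imp}(\mathcal E)$, $\mathrm{strong}(\mathcal E)$ and $\mathrm{weak}(\mathcal E)$ the least number of edges of a CP-net that fits $\mathcal E$ in the corresponding sense, or $\infty$ if there is none. We denote by $I(n,m)$, $S(n,m)$ and $W(n,m)$ their largest finite values over sets of at most $m$ examples on $n$ attributes.*

Clearly $\mathrm{weak}(\mathcal E)\le\mathrm{strong}(\mathcal E)\le\mathrm{imp}(\mathcal E)$. The three maxima need not be ordered in this way, since they range over different families of sets. Each is at most $\binom n2$.

A *swap* is an example whose outcomes differ on one attribute. In each of the three senses, fitting a swap amounts to obeying one rule. By Observation 1, a set of $m\ge1$ swaps that can be fitted at all can be fitted with at most $m-1$ edges.

**Observation 2** *Fixing the values of some attributes of $\mathcal N$ gives a CP-net on the others, whose graph is a subgraph of that of $\mathcal N$ and whose improving sequences are improving for $\mathcal N$.*

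In particular, adding attributes that are 0 in all examples cannot decrease $\mathrm{weak}$ or $\mathrm{strong}$. It cannot increase them either, since the new attributes can be left isolated, with preferred value 0.

## 3 Learning a sparse CP-net consistent with the examples

### 3.1 Forcing a complete graph

**Proposition 1** *For every $n\ge2$ there is a set $\mathcal E_n$ of $3n-3$ examples on $n$ attributes with $\mathrm{weak}(\mathcal E_n)=\mathrm{strong}(\mathcal E_n)=\binom n2$.*

*Proof:* We write outcomes as sets of indices. The examples are

$$\emptyset\succ\{i\}\quad(1\le i\le n),\qquad \{i-1,i\}\succ\{i-1\}\quad(2\le i\le n),\qquad \{1,i\}\succ\{i-1\}\quad(3\le i\le n).$$

Let $\mathcal E_n$ be weakly consistent with $\mathcal N$. The swaps give $f_i(\emptyset)=0$ and $f_i(\{i-1\})=1$. Hence $X_{i-1}$ is a parent of $X_i$, and $X_1,\dots,X_n$ is the only topological order. For $i\geq3$, it follows that

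$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \dots,\ \{i-1\}$$

is an improving sequence, and that it remains so when $i$ is added to all its sets. If $f_i(\{k\})=0$ for some $k<i$, then $\{1,i\}\leadsto\{k,i\}\leadsto\{k\}\leadsto\{i-1\}$, which contradicts an example of the third kind. So $f_i(\{k\})\ne f_i(\emptyset)$, and $X_k$ is a parent of $X_i$ for all $k<i$.

It remains to find a CP-net with which $\mathcal E_n$ is strongly consistent. Let $X_i$ prefer 1 exactly when some earlier attribute is 1. This CP-net implies the examples of the first two kinds. An improving flip either removes the least element of a set or adds an element to a nonempty set. With the convention $\max\emptyset=n+1$, it never decreases the maximum. Passing from the worse to the better outcome in an example of the third kind strictly increases the maximum. So no cycle contains such an example, and hence there is no cycle. ■

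The same number of edges can separate the two forms of consistency.

**Proposition 2** *For every $n\ge2$ there is a set $\mathcal E$ of at most $6n-6$ examples on $n+2$ attributes with $\mathrm{weak}(\mathcal E)=0$ and $\mathrm{strong}(\mathcal E)=\binom n2$.*

*Proof:* Add two attributes $A$ and $B$, and replace each example $x\succ y$ of $\mathcal E_n$ by

$$x\cup\{A\}\succ x\cup\{B\}\qquad\text{and}\qquad x\cup\{B\}\succ y\cup\{A\}.$$

In an edgeless CP-net where $A$ and $B$ prefer 1, the two outcomes of each new example are incomparable. So $\mathrm{weak}(\mathcal E)=0$.

Any completion containing $\mathcal E$ ranks $x\cup\{A\}$ above $y\cup\{A\}$. Fixing $A=1$ and $B=0$ in its CP-net therefore gives a CP-net with which $\mathcal E_n$ is weakly consistent. So $\mathrm{strong}(\mathcal E)\ge\binom n2$.

Conversely, take the CP-net constructed for Proposition 1 and a completion containing $\mathcal E_n$. Add $A$ and $B$ as isolated attributes preferring 1. Rank the new outcomes by this completion, breaking ties by $\{A,B\}\succ\{A\}\succ\{B\}\succ\emptyset$. The result is a completion of the new CP-net that contains $\mathcal E$. ■

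### 3.2 Removing edges

**Proposition 3** *For all $n,m\geq1$, both $W(n,m)$ and $S(n,m)$ are less than $5m^2/2$.*

*Proof:* Let the examples $x_j\succ y_j$ ($1\le j\le m$) be weakly or strongly consistent with $\mathcal N$. Let $L$ be the space of vectors $\theta\in\mathbb R^n$ such that $\theta\cdot x_j=\theta\cdot y_j$ for all $j$. Let $J$ be the set of coordinates that vanish on all of $L$. Since $\dim L\ge n-m$, we have $|J|\le m$. A real vector space is not a finite union of proper subspaces, so we can fix $\theta\in L$ with $\theta_i\ne0$ for all $i\notin J$.

The outcomes occurring in the examples have at most $2m$ distinct restrictions to the complement of $J$. By Observation 1, a set $B$ of at most $2m-1$ attributes outside $J$ distinguishes these restrictions. Define $\mathcal N'$ as follows.

- For $i\notin J$, the attribute $X_i$ has no parent, and prefers 1 if and only if $\theta_i>0$.
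- For $i\in J$, the parents of $X_i$ are its old parents in $J$, together with $B$. If $x$ agrees on $B$ with one of the above restrictions $u$, then $f'_i(x)$ is the value of $f_i$ at the outcome equal to $x$ on $J$ and to $u$ elsewhere. Otherwise $f'_i(x)=0$.

This CP-net is acyclic and has at most $\binom m2+m(2m-1)<5m^2/2$ edges.

In $\mathcal N'$, an improving flip outside $J$ strictly increases $\theta\cdot x$, and a flip in $J$ preserves it. Suppose that $o\leadsto o'$ in $\mathcal N'$, where $o$ occurs in an example and $\theta\cdot o=\theta\cdot o'$. Then only attributes in $J$ are flipped, and their old and new tables agree along the sequence. So $o\leadsto o'$ in $\mathcal N$ too.

Taking $(o,o')=(x_j,y_j)$ shows that weak consistency is preserved. As for strong consistency, a cycle of $\succ_{\mathcal N'}\cup\,\mathcal E$ consists of examples joined by improving sequences. Examples preserve $\theta\cdot x$, so this quantity is constant on the cycle. The cycle is then also a cycle of $\succ_{\mathcal N}\cup\,\mathcal E$. ■

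Padding the sets of Propositions 1 and 2 as in Observation 2, we obtain:

**Corollary 1.** *For $n\ge2$ and $m\ge3$, both $W(n,m)$ and $S(n,m)$ are $\Theta(\mu^2)$, and both equal $\binom n2$ when $m\ge3n-3$. For $n\ge4$ and $m\ge6$, the order of $S(n,m)$ is attained by sets with $\mathrm{weak}(\mathcal E)=0$.*

## 4 Learning a sparse CP-net that implies the examples

### 4.1 Forcing edges with additive preferences

Call a set of examples *additive* if the attributes can be given positive costs so that, in each example, the preferred set has the smaller total cost. Such a set has $\mathrm{strong}(\mathcal E)=0$: in the edgeless CP-net where every attribute prefers 0, improving flips also decrease the cost.

**Proposition 4** *If $n\geq2$ and $2\le m\le n^2/(5\log n)$, there is an additive set $\mathcal E$ of at most $m$ examples on $n$ attributes such that*

$$n+m\log\mu-O(m\log\log4\mu)\ \le\ \mathrm{imp}(\mathcal E)\ <\ \infty .$$

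The proof rests on the next lemma. In its construction, a family of swaps prevents $\lambda$ attributes from being flipped to 1 anywhere in a small subcube. Many further examples each require these flips in a parallel subcube, and each of them costs $\lambda$ edges.

**Lemma 2.** *Let $\rho,g,\tau\ge1$ and $\lambda\ge3$ be integers. There is an additive set $\mathcal E$ of at most $g(\rho+\lambda2^{\lambda+2})$ examples on $\rho+g(\lambda+2)+\tau$ attributes with $g\rho\lambda+\tau\le\mathrm{imp}(\mathcal E)<\infty$.*

*Proof:* The attributes are $\rho$ *labels* and the members of disjoint blocks $Q_1,\dots,Q_{g+1}$. For $h\le g$ we have $Q_h=Z_h\cup\{C_h,C'_h\}$, where $|Z_h|=\lambda$. The last block has $\tau$ attributes. For each $h\le g$ we take the following examples.

1. $A\succ A\cup\{X\}$, for all $X\in Z_h$ and $A\subseteq Q_h\setminus\{X\}$.
2. $\emptyset\succ\{X\}$ and $\{X\}\succ Z_h$, for $X\in\{C_h,C_h'\}$.
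3. $\{Y\}\cup Z_h\succ\{Y,C_h,C'_h\}$, for every label $Y$.
4. $\emptyset\succ Q_{h+1}$, and $Q_{h+1}\succ\{X\}$ for all $X\in Q_h$.

This makes $\rho+\lambda2^{\lambda+1}+\lambda+7\le\rho+\lambda2^{\lambda+2}$ examples for each $h$.

*The set is additive.* Give cost 1 to the labels and to the members of $Q_{g+1}$. For $h=g,\dots,1$, choose $\beta_h$ greater than the total cost of $Q_{h+1}$. Give cost $\beta_h$ to each member of $Z_h$, and cost $(\lambda-1)\beta_h$ to each of $C_h$ and $C'_h$. Since $\lambda-1<\lambda<2(\lambda-1)$, all the examples are satisfied.

*Some CP-net implies it.* Put $Q_0=\emptyset$. Labels prefer 0. The attributes $C_h$ and $C'_h$ prefer 1 exactly when some member of $Q_{h-1}\cup Z_h$ is 1. Every other member of $Q_h$, for $h\le g+1$, prefers 1 exactly when some label or some member of $Q_{h-1}$ is 1. This CP-net is acyclic.

Each swap in the list is an improving flip. For the other examples we have

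$$Z_h\leadsto Z_h\cup\{X\}\leadsto\{X\},\qquad \{Y,C_h,C'_h\}\leadsto\{Y\}\leadsto\{Y\}\cup Z_h,\qquad \{X\}\leadsto\{X\}\cup Q_{h+1}\leadsto Q_{h+1},$$

and $Q_{h+1}\leadsto\emptyset$, where we remove $Z_{h+1}$ first if $h<g$.

*Every CP-net that implies it has many edges.* Take such a CP-net and a topological order of it. We first locate the attributes in this order, using Lemma 1(b) at each step. Fix $h\le g$.

Let $X'$ be the earliest member of $Q_{h+1}$. The example $\emptyset\succ Q_{h+1}$ gives $f_{X'}(\emptyset)=0$. If $X'$ preceded some $X\in Q_h$, the example $Q_{h+1}\succ\{X\}$ would give $f_{X'}(\emptyset)=1$. So all of $Q_h$ precedes all of $Q_{h+1}$.

Let $X^*$ be the earliest member of $Q_h$. The swaps give $f_{X^*}(\emptyset)=0$. If $X^*$ were $C_h$ or $C'_h$, the example $\{X^*\}\succ Z_h$ would give $f_{X^*}(\emptyset)=1$. So $X^*\in Z_h$, and the examples of kind 3 give $f_{X^*}(\{Y\})=1$ for each label $Y$. Hence every label is a parent of $X^*$, and precedes all of $Q_h$.

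Now take a label $Y$ and any $X\in Z_h$. An improving sequence for the corresponding example of kind 3 flips $X$ to 1 at some outcome $o$. The labels and the earlier blocks are constant along this sequence, and the later blocks contain no parent of $X$. Therefore $f_X(\{Y\}\cup A)=1$, where $A=o\cap Q_h$. The examples of kind 1 give $f_X(A)=0$. So $Y$ is a parent of $X$.

This yields $g\rho\lambda$ edges. Finally, the examples of kind 4 require each member of $Q_{g+1}$ to be flipped in both directions, so each has a parent. This yields $\tau$ further edges. ■

We can now prove Proposition 4.

*Proof:* If $\mu$ is below any fixed constant, the set of Example 1 suffices. It is additive (give cost $n$ to the major defect and cost 1 to the others), and it has $\mathrm{imp}(\mathcal E)=n-1$.

For large $\mu$, put

$$\rho=\Big\lfloor\min\Big(\frac n2,\frac m{\log\mu}\Big)\Big\rfloor,\qquad \lambda=\lfloor\log\mu-3\log\log\mu\rfloor,\qquad g=\Big\lfloor\frac m{\rho+\lambda2^{\lambda+2}}\Big\rfloor,$$

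and $\tau=n-\rho-g(\lambda+2)$. We have $\rho\ge\mu/\log\mu-1$ and $\lambda2^{\lambda+2}\le4\mu/\log^2\mu=O(\rho/\log\mu)$. Since $\rho\le m/\log\mu$, it follows that $g\rho\ge m-O(m/\log\mu)$. Hence $g\geq1$ and

$$g\rho\lambda\ge m\log\mu-O(m\log\log\mu).$$

By the hypothesis on $m$,

$$g(\lambda+2)\le\frac m\rho\log\mu\le(1+o(1))\max\Big(\frac{2m\log n}n,\ \log^2n\Big)<\frac n2,$$

so $\tau\ge1$. Also $\tau\ge n-2m$, because $\rho$ and $g(\lambda+2)$ are both at most $m$. Lemma 2 gives the result. ■

The effect on the tables can be exponential. With $g=\tau=1$ and $\lambda=3$, the construction gives $\rho+58$ additive examples on $\rho+6$ attributes. Every CP-net that implies them has an attribute with at least $\rho$ parents, and so a table with at least $2^\rho$ rows.

### 4.2 Removing edges

We now show that no set of examples, additive or not, does substantially better.

**Proposition 5** *For all $n,m\ge1$ we have $I(n,m)\le n+m\log\mu+O(m\log\log4\mu)$.*

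The improving sequences in a given CP-net may be very long and may use many rules. The following lemma keeps only $3m$ of these rules. They lead each example either to its end or to a prefix that is reserved for it.

**Lemma 3.** *Let $\mathcal N$ imply the examples $x_j\succ y_j$ ($1\le j\le m$), and number the attributes in a topological order. There are a set $R$ of at most $3m$ rules obeyed by $\mathcal N$, and strings $p_1,\dots,p_m$ of lengths $\ell_j\le n$, such that for every $j$:*

*(i) flips licensed by $R$ lead from $y_j^{\le\ell_j}$ to $p_j$, and from $p_j$ to $x_j^{\le\ell_j}$;*

*(ii) if $\ell_j<n$, then $p_j$ is a prefix of no context of $R$, and of no $p_k$ with $k\ne j$.*

*Proof:* Fix an improving sequence $\Pi_j$ from $y_j$ to $x_j$ for each $j$. For $A\subseteq\{1,\dots,m\}$, let $T_i(A)$ be the set of prefixes of length $i$ of the outcomes on the sequences $\Pi_j$ with $j\in A$. Put $\delta_i(A)=|A|-|T_i(A)|$. Start with $A_{-1}=\{1,\dots,m\}$ and, for $i=0,\dots,n$, choose $A_i\subseteq A_{i-1}$ maximizing $\delta_i$.

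For $D\subseteq A_{i-1}\setminus A_i$, the inequality $\delta_i(A_i\cup D)\le\delta_i(A_i)$ says that $|T_i(D)\setminus T_i(A_i)|\ge|D|$. By Hall's theorem we can choose distinct strings

$$p_j\in T_i(\{j\})\setminus T_i(A_i)\qquad(j\in A_{i-1}\setminus A_i).$$

For $j\in A_n$ put $p_j=x_j$. In all cases $j\in A_{\ell_j-1}$.

The set $T=\bigcup_{i=0}^nT_i(A_i)$ is closed under taking prefixes, so we view it as a binary tree, possibly empty. Its leaves at depth $i<n$ form the set $T_i(A_i)\setminus T_i(A_{i+1})$. There are at most $|A_i|-|A_{i+1}|$ of them, because $\delta_i(A_{i+1})\le\delta_i(A_i)$. At depth $n$ there are at most $|A_n|$ leaves, because $\delta_n(A_n)\ge\delta_n(\emptyset)=0$. So $T$ has at most $m$ leaves, and at most $m$ nodes with two children. For each such node, put into $R$ the rule of $\mathcal N$ that has this node as its context.

Consider an index $j$ with $\ell=\ell_j\ge1$; for $\ell_j=0$, (i) is trivial. If $\Pi_j$ flips $X_i$ in the context $u$ for some $i<\ell$, then $u0$ and $u1$ lie in $T_i(A_i)$, so $R$ licenses this flip.

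Cut $\Pi_j$ in two at an outcome extending $p_j$. In each part, keep the flips of $X_1,\dots,X_{\ell-1}$. If the ends of the part differ on $X_\ell$, also keep one flip that gives $X_\ell$ its final value in that part, and add the corresponding rule to $R$. Discard all other flips. This proves (i). We have added at most $2m$ rules in all, and their contexts lie in $T$.

Finally, all prefixes of contexts of $R$, and all proper prefixes of the strings $p_k$, lie in $T$. If $\ell_j<n$, then $p_j\notin T$, and $p_j$ differs from the other chosen strings of its length. This proves (ii). ■

We could now finish each example with rules whose contexts extend its own prefix $p_j$. However, recognizing these prefixes could take about $m$ parents for each attribute. Instead, we steer all the examples towards a common string $c$ that stays away from the contexts of $R$. After about $\log\mu$ attributes an example no longer has to be recognized, and a parity table serves all such examples at once. Here is the proof of Proposition 5.

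*Proof:* Take $R$ and the strings $p_j$ from Lemma 3. We construct a new CP-net with the same topological order that obeys $R$.

*Step 1: reduction to the reserved prefixes.* If $x_j$ and $y_j$ agree after position $\ell_j$, then every CP-net obeying $R$ implies example $j$, by (i) and Lemma 1(a). We set these examples aside.

For each other $j$, let $a_j>\ell_j$ be the first later position where $x_j$ and $y_j$ differ. Extend $p_j$ to length $a_j-1$ by their common values. Properties (i) and (ii) persist for these examples. Let $s_j$ and $t_j$ be obtained from $y_j$ and $x_j$ respectively by replacing the first $a_j-1$ values by $p_j$. Then $y_j\leadsto s_j$ and $t_j\leadsto x_j$ whenever $R$ is obeyed. It remains to ensure that $s_j\leadsto t_j$.

*Step 2: starting the sequences.* For each remaining $j$, begin with the sequence consisting of the single string $p_j$. We extend it successively to the positions $a_j$, $a_j+1$ and $a_j+2$, as far as they exist.

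Suppose that the current sequence consists of $k$ distinct strings. One of the numbers $k$ and $k-1$ has the parity needed to take the next attribute from its value in $s_j$ to its value in $t_j$. In the first case we insert a flip of that attribute at every string. In the second case we insert one at every string except the second. We add the rules licensing these flips to $R$.

At position $a_j$ we have $k=1$ and are in the first case. At position $a_j+1$ we have $k=2$, and at position $a_j+2$ we have $k\in\{3,4\}$. So at most seven rules are added for $j$. Their contexts are distinct and extend $p_j$, so by (ii) they conflict with no other rule. Now $|R|\le10m$.

If $a_j+2\ge n$, the example is settled. Otherwise call $j$ *open*. Cut its sequence into two *legs*, at a string $c_j$ that extends the second of the $k\in\{3,4\}$ strings used in the last extension. Then:

(A) each leg contains at least two flips at the positions $a_j,a_j+1,a_j+2$, including one at $a_j+2$.

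Let $K_i$ be the set of contexts of $R$ of length $i-1$. We have $\sum_i|K_i|\le10m$, and (ii) gives:

(B) if $j$ is open and $i>a_j+2$, then no member of $K_i$ extends $p_j$.

*Step 3: the common string.* Call position $i$ *heavy* if $|K_i|>n$, and *light* otherwise. For light $i$ we have $|K_i|\le10\mu$. Let $w\ge3$ be the least integer with $2^w\ge60\mu w^3$. Then $w=\log\mu+O(\log\log4\mu)$. We claim that some $c\in\{0,1\}^n$ satisfies:

(C) for each light $i>w$, every $z\in K_i$ differs from $c$ in at least three of the positions $i-w,\dots,i-1$.

We use the Lovász local lemma [12]: if each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $d$ of the others, and $e\pi(d+1)\le1$, then with positive probability none of them occurs. For uniformly random $c$, the condition at $i$ fails with probability at most

$$10\mu\Big(1+w+\binom w2\Big)2^{-w}\le10\mu w^22^{-w}.$$

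This event depends on $w$ consecutive bits of $c$, so we may take $d=2w-2$. As $20e<60$, the claim follows.

For each open $j$, extend $c_j$ to an outcome by giving it the values of $c$ after position $a_j+2$. Say that $j$ is *young* at $i$ if $a_j+2<i\le a_j+2+w$, and *old* at $i$ if $i>a_j+2+w$. When $j$ is old at $i$, the outcomes $c_j$ and $c$ agree on the positions $i-w,\dots,i-1$.

*Step 4: the CP-net.* Call a position a *relay* if it equals $a_j$, $a_j+1$ or $a_j+2$ for some open $j$. There are at most $3m$ relays.

We define the set $U_i\subseteq\{1,\dots,i-1\}$ of parents of $X_i$. If $i$ is heavy, $U_i$ contains all earlier positions. If $i$ is light, it consists of:

- (α) the last four relays before $i$ if $i$ is a relay, and the last relay before $i$ otherwise (or as many as exist);
- (β) if $i>w$, three positions given by (C) for each $z\in K_i$;
- (γ) the first position of difference of any two strings in $K_i\cup\{p_j: j\text{ is young at }i\}$.

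By (ii) and (B), none of the strings in (γ) is a prefix of another, so Observation 1 applies to them.

If a context $u$ agrees on $U_i$ with some $z\in K_i$, let $f_i(u)$ be the value that $R$ prescribes at $z$. Such a $z$ is unique, since $U_i$ distinguishes the members of $K_i$. Otherwise let $f_i(u)$ be the parity of $u$ on $U_i$. This CP-net obeys $R$.

We count its edges. Item (α) contributes at most $n+9m$. Items (β) and (γ), together with the heavy positions, contribute at most $4\sum_i|K_i|+mw$, since each example is young at no more than $w$ positions. The total is at most

$$n+m(w+49).$$

*Step 5: completing the sequences.* Fix an open $j$. By induction on $i\ge a_j+2$, we insert flips into its two legs so that they become improving sequences from $s_j^{\le i}$ to $c_j^{\le i}$ and from $c_j^{\le i}$ to $t_j^{\le i}$. We maintain the property that *each leg flips every relay in $\{a_j+2,\dots,i\}$*. For $i=a_j+2$ this holds by (A). All strings on the legs extend $p_j$.

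Let $i>a_j+2$, and consider either leg on the first $i-1$ attributes. Put $r=2$ if $i$ is a relay, and $r=1$ otherwise. The leg contains at least $r$ flips at positions in $U_i$:

- If $r=1$, the last relay before $i$ is flipped.
- If $r=2$ and at least two relays lie strictly between $a_j+2$ and $i$, the last two of them are flipped.
- Otherwise $U_i$ contains $a_j$, $a_j+1$ and $a_j+2$, and (A) applies.

Take a segment of the leg that has $c_j^{\le i-1}$ as one end and contains exactly $r$ flips at positions in $U_i$. We claim that no string $q$ on this segment agrees on $U_i$ with any $z\in K_i$.

- If $i$ is heavy, this follows from (B), since $q$ extends $p_j$.
- If $i$ is light and $j$ is young at $i$, then by (γ) the set $U_i$ contains a position where $z$ differs from $p_j$, and hence from $q$.
- If $i$ is light and $j$ is old at $i$, then by (β) the string $z$ differs from $c_j$ in at least three positions of $U_i$, whereas $q$ differs from $c_j$ in at most two.

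So $f_i$ is the parity on $U_i$ throughout the segment, and it changes value $r$ times. Lemma 1(c) extends the leg to position $i$ with the required ends, and with a flip of $X_i$ if $i$ is a relay.

At $i=n$ we obtain $s_j\leadsto c_j\leadsto t_j$, so the CP-net implies every example. ■

**Corollary 2.** *If $n\geq2$ and $2\le m\le n^2/(5\log n)$, then*

$$I(n,m)=n+m\log\mu+O(m\log\log4\mu).$$

*For all $n,m\ge2$ we have $I(n,m)=\Theta(\min(n^2,\ n+m\log m))$. Both statements remain true if the maximum is restricted to additive sets of examples.*

*Proof:* The first statement combines Propositions 4 and 5. For bounded $\mu$, the second follows from Example 1, Proposition 5 and the bound $\binom n2$. For large $\mu$ in the range of the first statement, it follows from $\frac12\log m\le\log\mu\le\log m$. For large $\mu$ beyond that range, Proposition 4 with $\lfloor n^2/(5\log n)\rfloor$ examples already gives $\Omega(n^2)$ edges. ■

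We close with a consequence for complexity. Lang and Mengin [3] point out that, for a prescribed graph, the size of the tables is an obstacle to placing implicative compatibility in NP. Lemma 3 removes this obstacle when the learner may choose the graph.

**Corollary 3.** *Deciding whether a set of examples over binary attributes is implied by some acyclic CP-net, with no other restriction on the graph, is in* NP.

*Proof:* Suppose that such a CP-net exists, and apply Lemma 3. For example $j$, first use $R$ to reach the prefix $p_j$. Then flip, once each, the attributes after position $\ell_j$ on which $x_j$ and $y_j$ differ. Finally use $R$ to reach $x_j$.

The rules needed in the middle stage have contexts extending $p_j$. By (ii), one CP-net obeys all these rules together with $R$. By Lemma 1(b), no improving sequence uses a rule twice, so each of our sequences has at most $3m+n$ flips.

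A certificate therefore consists of an order of the attributes and, for each example, a sequence of at most $3m+n$ flips from its worse to its better outcome. We check that no attribute is flipped in both directions in the same context. If this check succeeds, any tables that extend the rules used give an acyclic CP-net implying the examples. ■

## 5 Conclusion

For acyclic CP-nets over binary attributes, the single spurious edge exhibited in [3] can grow to about $n+m\log\min(m,n)$ edges, and no further, until the graph becomes dense. Consistency avoids these edges when the user has additive preferences. On other data, however, it gives no guarantee of a sparse graph: $3n-3$ examples drawn from one linear order can force all $\binom n2$ edges. A search by increasing number of edges may stop and report failure once it passes the bound of Proposition 3 or Proposition 5. Our constructions show that these stopping points have the right order of magnitude.

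We have not determined the leading constants of $W$ and $S$ when $m<3n-3$, nor that of $I$ when $m>n^2/(5\log n)$. Larger attribute domains and cyclic CP-nets also remain to be treated.

## References

1. Boutilier, C., Brafman, R.I., Domshlak, C., Hoos, H.H., Poole, D.: CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. Journal of Artificial Intelligence Research **21** (2004) 135–191
2. Athienitou, F., Dimopoulos, Y.: Learning CP-networks: a preliminary investigation. In: Proceedings of the 3rd Multidisciplinary Workshop on Advances in Preference Handling. (2007)
3. Lang, J., Mengin, J.: Learning preference relations over combinatorial domains. (2008)
4. Lang, J., Mengin, J.: The complexity of learning separable ceteris paribus preferences. In: Proceedings of IJCAI. (2009)
5. Dimopoulos, Y., Michael, L., Athienitou, F.: Ceteris paribus preference elicitation with predictive guarantees. In: Proceedings of IJCAI. (2009)
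6. Koriche, F., Zanuttini, B.: Learning conditional preference networks. Artificial Intelligence **174**(11) (2010) 685–703
7. Chevaleyre, Y., Koriche, F., Lang, J., Mengin, J., Zanuttini, B.: Learning ordinal preferences on multiattribute domains: the case of CP-nets. In: Preference Learning. Springer (2010)
8. Alanazi, E., Mouhoub, M., Zilles, S.: The complexity of learning acyclic conditional preference networks. arXiv:1801.03968 (2018)
9. Bondy, J.A.: Induced subsets. Journal of Combinatorial Theory, Series B **12** (1972) 201–202
10. Kullmann, O.: Investigations on autark assignments. Discrete Applied Mathematics **107** (2000) 99–137
11. Aharoni, R., Linial, N.: Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. Journal of Combinatorial Theory, Series A **43** (1986) 196–204
12. Alon, N., Spencer, J.H.: The Probabilistic Method. 4th edn., Chapter 5. Wiley (2016)
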